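\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{natbib}
\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\tw}{tw}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title{\bf Decomposable covers are near-optimal for non-iterative graphical model estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Closed form estimators for undirected graphical models are typically assembled from marginal sample covariance matrices. The inexpensive ones lose either consistency or positive definiteness. Passing to a decomposable cover secures both, but the fill-in can be quadratic in the dimension $p$ even for a sparse graph. Khare, Rahman, Rajaratnam and Zhou asked whether decomposable covers are optimal. We prove that they are, on every graph, up to a polylogarithmic factor in the number of covariance entries read. First, if a sum of arbitrary functions of marginal covariance matrices is consistent and always positive semidefinite, then it reads at least a $c/\log^4p$ fraction of the entries in a smallest decomposable cover. Second, such a bound persists when the marginals are combined by rational expressions: the number of entries read, multiplied by the number of marginals allowed to interact, is at least the squared treewidth divided by $C\log^2p$. Third, the bound for sums holds at every sample size for estimators computed from the raw data. It is sharp up to constants on grids, and there are sparse graphs on which it is of order $p^2$ even when the eigenvalues of the precision matrix are uniformly bounded.
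\end{abstract}

\section{Introduction}

Let ${\bf Y}_1,\dots,{\bf Y}_n$ be independent observations in $\mathbb{R}^p$ whose precision matrix $\Omega=\Sigma^{-1}$ vanishes off the diagonal and the edges of a known graph $G$. Likelihood evaluation, simulation and portfolio selection all call for a positive definite estimate of $\Omega$. The Gaussian maximum likelihood estimator (MLE) provides one, but on a general graph it is computed by an iterative method such as iterative proportional fitting \citep{SK}. There has therefore been a long search for estimators that can be written down directly in terms of the sample covariance matrix $S$.

This search has produced three families of estimators. Nodewise regression and its marginal likelihood refinements \citep{WH,MWWH} use one small submatrix of $S$ per vertex. They are consistent, but their output can be indefinite. Sparse inverse Cholesky estimators with small conditioning sets \citep{Vec,DMRGA} are just as cheap and are always positive definite. They are in general inconsistent for the model of $G$, because they discard the fill-in. The third family evaluates the closed form MLE of a decomposable graph containing $G$. This is Step I of the constrained Cholesky approach (CCA) of \citet{KRRZ}, whose Step II then restores the zeros. It has both properties, at the price of the fill-in. On a random graph of degree three, nodewise regression reads $O(p)$ entries of $S$, while every decomposable cover has order $p^2$ edges.

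\citet[Remark 1]{KRRZ} ask whether decomposable covers are optimal in some sense or can be improved upon, and they compare them informally with two other classes of covers. The classical characterizations do not answer this question. The MLE is a rational function of $S$ only for decomposable graphs \citep{SU}, and only for these graphs does positivity on cliques ensure a positive definite completion \citep{GJSW}. Lower bounds on fill-in, such as that of \citet{HMR}, apply to Cholesky factorization. None of these results excludes a different formula, built from well chosen marginals and nonlinear corrections, that is consistent, positive definite and as cheap as nodewise regression.

We show that no such formula exists. Consider any estimator that is a sum of functions of marginal covariance matrices $S_W$. The functions are arbitrary. The sets $W$ may have any size, may overlap in any way, and need not be connected or localized in $G$. Our main theorem states that consistency and positivity force the marginals to contain as many entries as a smallest decomposable cover, up to a factor $O(\log^4p)$. This holds for each individual graph, with no condition on its degrees. The minimum fill-in, a quantity defined by Gaussian elimination, thus measures the cost of a statistical task in which no elimination is prescribed. A second theorem allows the marginals to be multiplied and divided, and gives a tradeoff that has the decomposable formula at one end and the MLE at the other.

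The proofs use several existing ideas. The indefinite matrix that we exhibit is the formula for trees applied to a graph with two independent cycles. Related failures of the Bethe approximation are known for binary models \citep{WF,HG}. What is new here is that every consistent formula is forced to return this matrix on a positive definite input. Our notion of order follows \citet{MP}. Low congestion paths come from the region growing method \citep{LR,FHL}. Their use to find a forbidden configuration in a graph with few edges is due to \citet{Mat} and \citet{KL}; see also \citet{BLPP}. The usual passage from separators to fill-in \citep{AKR} loses the square root of the maximum degree. We avoid this loss in the main theorem by bounding the product of the size of a separator and the size of the boundary that it splits.

Section \ref{sec:prelim} sets up the class of estimators. Section \ref{sec:main} contains the lower bounds, the accompanying constructions and examples. Section \ref{sec:stat} draws the finite sample consequences. The longer proofs are in the Supplemental Materials.

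\section{Preliminaries}\label{sec:prelim}

Throughout, $c$ and $C$ are positive absolute constants, logarithms are natural, and $\norm{\cdot}_2$ is the operator norm.

\subsection{Graphs and decomposable covers}

Let $G=(V,E)$ have $p\ge2$ vertices, with edges regarded as unordered pairs, and let $d\ge1$ bound its degrees. For $U\subseteq V$, let $N[U]$ consist of $U$ and its neighbors, and put $\partial U=N[U]\setminus U$. We write $\mathbb{P}^+$ for the $p\times p$ positive definite matrices, and $\mathbb{P}_G$ for those whose off-diagonal entries vanish outside $E$.

A graph is {\it decomposable} if it has no induced cycle of length four or more. A {\it decomposable cover} of $G$ is a decomposable graph $(V,E^D)$ with $E\subseteq E^D$. Define
$$
f(G)=p+\min|E^D|,
$$
the minimum being over all covers. This is the number of structurally non-zero entries of the Cholesky factor under the best vertex ordering. The treewidth $\tw(G)$ is one less than the smallest possible maximum clique size of a cover.

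A cover with maximal cliques $\mathcal{C}$ and separators $\mathcal{S}$ (counted with multiplicity) has the MLE
\begin{equation}\label{eq:dec}
\Phi^D(S)=\sum_{W\in\mathcal{C}}\left[(S_W)^{-1}\right]^0-\sum_{W\in\mathcal{S}}\left[(S_W)^{-1}\right]^0,
\end{equation}
where $[\cdot]^0$ pads a matrix with zeros. It is positive definite for all $S\in\mathbb{P}^+$, and $\Phi^D(\Omega^{-1})=\Omega$ for all $\Omega\in\mathbb{P}_G$ \citep{Lau}.

\subsection{Marginal formulas}

\begin{definition} (Design)
A {\it design} is a family $\W$ of subsets of $V$, called marginals. An entry $S_{uv}$ is {\it read} if some marginal contains $u$ and $v$. The number of entries read on or below the diagonal is $\size(\W)$.
\end{definition}

\begin{definition} (Marginal and rational formulas)
A scalar or matrix valued function on $\mathbb{P}^+$ has {\it order} $q\ge1$ over $\W$ if it is a finite sum of terms, each an arbitrary function of at most $q$ of the matrices $S_W$, $W\in\W$. A {\it marginal formula} is a symmetric matrix valued function of order one,
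$$
\Phi(S)=\sum_{W\in\W}F_W(S_W).
$$
A {\it rational formula of order $q$} is a ratio $\Psi/\psi$ of functions of order $q$, where $\Psi$ is symmetric matrix valued and $\psi$ is scalar and nowhere zero.
\end{definition}

The $p\times p$ matrices $F_W(S_W)$ need not be supported on $W$, and no regularity is assumed. The design and the functions may depend on $G$ in any way. Symmetrized nodewise regression, the estimators of \citet{MWWH}, sparse inverse Cholesky estimators and (\ref{eq:dec}) are all marginal formulas. A polynomial of degree $q$ in the entries of marginal formulas has order $q$.

\subsection{Validity}

\begin{definition} (Valid formula)
A formula $\Phi$ is {\it valid} for $G$ if $\Phi(S)$ is positive semidefinite for all $S\in\mathbb{P}^+$, and $\Phi(\Omega^{-1})=\Omega$ for all $\Omega\in\mathbb{P}_G$. For $0<\delta<1/2$, it is {\it $\delta$-valid} if the second condition is relaxed to
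$$
\norm{\Phi(\Omega^{-1})-\Omega}_2\le\delta\quad\mbox{for all }\Omega\in\mathbb{P}_G\mbox{ with eigenvalues in }[\delta,\delta^{-1}].
$$
\end{definition}

For continuous $\Phi$, the identity $\Phi(\Omega^{-1})=\Omega$ is equivalent to consistency as $n\to\infty$. We do not require $\Phi(S)$ to have the zeros of $G$, which only strengthens the lower bounds.

A $\delta$-valid formula reads every diagonal entry and every edge of $G$. Otherwise it could not distinguish $I$ from $I-\frac12e_ve_v^T$, or from $I+\frac12(e_ue_v^T+e_ve_u^T)$ with $uv\in E$. The inverses of these matrices lie in $\mathbb{P}_G$, have eigenvalues in $[2/3,2]$, and are at distance $1>2\delta$ from $I$.

We write $x\sim y$ if $S_{xy}$ is read. For the designs of interest, then, $x\sim y$ whenever $x$ and $y$ are equal or adjacent in $G$. For vertex sets, $X\sim X'$ means that $x\sim x'$ for some $x\in X$ and $x'\in X'$. Finally, define the measure
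$$
\vol(X)=|\{(x,y)\in X\times V:x\sim y\}|,\qquad\mbox{so that}\qquad\vol(V)\le2\size(\W).
$$

\section{The cost of non-iterative positive definite estimation}\label{sec:main}

\subsection{Optimality of decomposable covers}

We describe the two steps of the argument before stating the theorem. The first identifies a configuration that the design of a valid formula cannot contain. The second shows that excluding this configuration is nearly as expensive as covering $G$.

\medskip\noindent
\underline{\bf Step I:} A {\it theta} is a subgraph $\Theta$ of $G$, not necessarily induced, formed by three internally disjoint paths between two vertices $a$ and $b$. We always split the interior $M_i$ of the $i$th path into a non-empty initial segment $A_i$ and a non-empty final segment $B_i$, and we put
$$
A=\{a\}\cup A_1\cup A_2\cup A_3,\qquad B=\{b\}\cup B_1\cup B_2\cup B_3.
$$

\begin{definition} (Hidden theta)
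A theta is {\it hidden} from $\W$ if $x\in A$, $y\in B$ and $x\sim y$ together imply that $x\in A_i$ and $y\in B_i$ for the same $i$.
\end{definition}

Each marginal meets a hidden theta within one of the five trees $A,B,M_1,M_2,M_3$. We construct a single positive definite $S$ that coincides on each of them with the covariance matrix of a Markov tree. Markov trees belong to the model, so consistency and inclusion--exclusion determine $\Phi(S)$. Because a theta has more edges than vertices, the resulting matrix is indefinite. This gives the following lemma (proof in Supplemental Section A).

\begin{lem}\label{lem:theta}
If a marginal formula over $\W$ is $\delta$-valid, then no theta with at most $1/(45\delta)$ vertices is hidden from $\W$.
\end{lem}

\noindent
\underline{\bf Step II:} If part of $G$ is hard to separate, it contains random trees whose paths rarely visit any given vertex. Two independent such trees produce a hidden theta unless many entries are read there. A small design therefore yields small separators throughout $G$, and from these we build a small cover. The outcome is our main result (proof in Supplemental Sections B and C).

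\begin{thm}\label{thm:main} (Optimality of decomposable covers)
\begin{enumerate}[(a)]
\item For every graph $G$, the smallest size $m(G)$ of a design that supports a valid marginal formula satisfies
$$
\frac{c\,f(G)}{\log^4p}\le m(G)\le f(G).
$$
The lower bound holds even for $\delta$-valid formulas with $\delta=1/(45p)$.
\item If $G$ is connected and vertex transitive with diameter $\Delta$, and $\delta=1/(360\Delta)$, then every $\delta$-valid marginal formula has
$$
\size(\W)\ge\frac{p^2}{8(\Delta+1)^2}.
$$
\end{enumerate}
\end{thm}

\begin{remark}
The failure of positivity is not confined to exceptional samples. A continuous consistent marginal formula of smaller size is indefinite at some $S_0\in\mathbb{P}^+$, and hence near it. If the data come from $N(0,S_0)$, so that the graph is misspecified, the estimate is indefinite with probability tending to one. Under every correctly specified Gaussian model it is indefinite with positive probability for all $n\ge p$.
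\end{remark}

\subsection{Products and ratios of marginal formulas}

One may hope to repair a cheap estimator by a short global calculation, such as a few matrix multiplications or a shift by a ratio of traces. The next theorem (proof in Supplemental Section D) shows how long such a calculation must be.

\begin{thm}\label{thm:order} (Tradeoff between size and order)
For every graph $G$, every valid rational formula of order $q$ satisfies
$$
q\cdot\size(\W)\ge c\max\left\{\frac{(\tw(G)+1)^2}{\log^2p},\ \frac{f(G)}{\sqrt d\,\log^4p}\right\}.
$$
\end{thm}

On graphs of bounded degree, covers are therefore optimal up to logarithmic factors among all rational formulas of polylogarithmic order.

\subsection{Computational aspects}

Two constructions complement these bounds. The first imposes the zeros of $G$ on (\ref{eq:dec}) without reading further entries. It is the diagonal compensation of \citet{AJ}, and can take the place of Step II of CCA. The second shows that the number of entries is the right quantity to bound: the large cliques of a cover can be avoided.

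\begin{lem}\label{lem:upper}
\begin{enumerate}[(a)]
\item For $K\in\mathbb{P}^+$, let $F$ be its off-diagonal part outside $E$, and suppose that $F$ has at most $\varphi$ non-zero entries per row. Then $K'=K-F+\mathrm{diag}(\sum_j|F_{ij}|)$ lies in $\mathbb{P}_G$, and for all $\Omega\in\mathbb{P}_G$,
$$
\norm{K'-\Omega}_2\le(1+2\sqrt\varphi)\norm{K-\Omega}_2.
$$
\item Every graph has a valid, everywhere positive definite marginal formula whose marginals have at most $2d+2$ vertices and which takes $O(pd^3+p^2d)$ arithmetic operations.
\end{enumerate}
\end{lem}

\noindent{\it Proof:} (a) The matrix $K'-K$ is diagonally dominant, so it is positive semidefinite, and its norm is at most $2\max_i\sum_j|F_{ij}|$. The non-zero entries of $F$ are entries of $K-\Omega$, so each of these sums is at most $\sqrt\varphi\norm{K-\Omega}_2$.

(b) Let $\widetilde\Omega$ have $j$th column $[(S_{N[j]})^{-1}]^0e_j$, and put
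$$
\Phi(S)=\widetilde\Omega^TS\widetilde\Omega+\|S\widetilde\Omega-I\|_F^2\,I.
$$
This is a sum of functions of the matrices $S_{N[i]\cup N[j]}$, with the stated operation count. It is positive definite, because $\widetilde\Omega$ is invertible whenever the second term vanishes. If $S^{-1}\in\mathbb{P}_G$, then $\widetilde\Omega=S^{-1}$ and $\Phi(S)=S^{-1}$. \hfill$\Box$

\subsection{Examples and illustrations}

\noindent{\it Example 1 (grid).} For the square grid, $m(G)$ is exactly of order $p\log p$. Nested dissection gives the upper bound \citep{Geo}, and Supplemental Section E gives the lower bound. This extends the bound of \citet{HMR} from elimination orderings to all marginal formulas. It conflicts with the linear fill-in count in Example 1 of \citet{KRRZ}. The graph used there, with one parallel diagonal in each square, is not decomposable, since the neighbors of an interior vertex induce a $6$-cycle.

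\medskip\noindent{\it Example 2 (higher dimensional lattice).} The periodic lattice in a fixed dimension $r\ge3$ has diameter of order $p^{1/r}$. Theorem \ref{thm:main}(b) gives a lower bound of order $p^{2-2/r}$, and nested dissection attains it \citep{LRT}.

\medskip\noindent{\it Example 3 (expander).} A bounded degree expander, for instance a typical random regular graph, has treewidth of order $p$. Theorem \ref{thm:order} bounds $q\cdot\size(\W)$ below by a multiple of $p^2/\log^2p$. This is sharp up to the logarithms at both ends. Formula (\ref{eq:dec}) has order one and size $O(p^2)$, while the MLE, viewed as one function of all the edge marginals, has order and size $O(p)$. In particular, suppose that a valid estimator reads $O(p)$ entries and applies $t$ rounds of matrix sums and pairwise products to marginal formulas. Its order is at most $2^t$, so $t\ge\log_2p-O(\log\log p)$.

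\medskip\noindent{\it Example 4 (Hamming graph).} Fix $r\ge3$, let $V=\{1,\dots,s\}^r$, and join two vertices when they differ in one coordinate. The diameter is $r$, so $m(G)$ is of order $p^2$, although the degree is below $rp^{1/r}$.

\medskip\noindent
Table \ref{tab} collects these results. The gap between its first two columns of counts is caused by the positivity requirement alone.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Graph & Nodewise regression & Valid formula (lower bound) & Best cover\\
\hline
Grid & $p$ & $p\log p$ & $p\log p$\\
Lattice & $p$ & $p^{2-2/r}$ & $p^{2-2/r}$\\
Expander & $p$ & $p^2/\log^2p$ & $p^2$\\
Hamming & $p^{1+2/r}$ & $p^2$ & $p^2$\\
\hline
\end{tabular}
\caption{Order of the number of covariance entries read by marginal formulas.}
\label{tab}
\end{table}

\section{High-dimensional statistical consequences}\label{sec:stat}

So far the estimators have been functions of $S$. The bound for sums applies equally to robust, rank based, Bayesian and randomized procedures that work with the raw observations on each marginal. Consider a symmetric estimator
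\begin{equation}\label{eq:data}
\widehat\Omega=\sum_{W\in\W}F_{n,W}({\bf Y}_{1,W},\dots,{\bf Y}_{n,W},\xi),
\end{equation}
where $\xi$ is a shared source of randomness independent of the data. We make two assumptions.
\begin{itemize}
\item (B1 - Integrability) Each term in (\ref{eq:data}) is integrable when the observations are $N(0,\Sigma)$, for every $\Sigma\in\mathbb{P}^+$.
\item (B2 - Positivity) $\widehat\Omega$ is almost surely positive semidefinite when the observations are $N(0,I)$.
\end{itemize}
Assumption B2 is necessary for the Kullback--Leibler risk to be finite at $\Omega=I$.

\begin{thm}\label{thm:stat} (Error at every sample size)
Assume B1 and B2. Suppose that $\size(\W)$ is below the lower bound in part (a) or part (b) of Theorem \ref{thm:main}, with $G$ and $\delta$ as in that part. Then for every $n$ there is an $\Omega\in\mathbb{P}_G$ with eigenvalues in $[\delta,\delta^{-1}]$ such that, for $N(0,\Omega^{-1})$ observations,
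$$
\mathbb{E}\|\widehat\Omega-\Omega\|_2\ge\|\mathbb{E}\widehat\Omega-\Omega\|_2>\delta.
$$
\end{thm}

\noindent{\it Proof:} The law of the observations on $W$ depends only on $\Sigma_W$, so $\Phi(\Sigma)=\mathbb{E}_\Sigma\widehat\Omega$ is a marginal formula. Non-degenerate Gaussian laws are mutually absolutely continuous, so B2 makes $\Phi$ positive semidefinite everywhere. By Theorem \ref{thm:main} it is not $\delta$-valid. \hfill$\Box$

\medskip\noindent{\it Example 4 (Hamming graph) contd.} Here $\delta=1/(360r)$ does not depend on $p$, so the bounded eigenvalue assumption (A1) of \citet{KRRZ} is in force. An estimator satisfying B1 and B2 whose marginals contain $o(p^2)$ pairs has worst case error bounded away from zero, however fast $n$ grows with $p$.

\begin{remark} (Scope)
The results do not constrain procedures of large order, such as the MLE or a shift by the exact smallest eigenvalue of a pilot estimate. Example 3 shows that some such restriction is necessary. On a general graph, the hard precision matrices may have condition number polynomial in $p$. We do not know whether the factor $\log^4p$ in Theorem \ref{thm:main}, or $\sqrt d$ in Theorem \ref{thm:order}, can be removed.
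\end{remark}

\newpage
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelem}{S.\arabic{lem}}
\setcounter{equation}{0}
\setcounter{lem}{0}

\begin{center}
{\large\bf SUPPLEMENTAL MATERIALS}
\end{center}

\section*{Section A: Proof of Lemma \ref{lem:theta}}

Given a correlation $\rho_e\in(0,1)$ on an edge $e$, define the following matrix supported on the two ends of $e$:
$$
K_e=\left[\begin{pmatrix}1&\rho_e\\ \rho_e&1\end{pmatrix}^{-1}-I_2\right]^0.
$$
The Gaussian Markov field on a forest, with unit variances and edge correlations $\rho_e$, has covariances equal to the products of the $\rho_e$ along paths, and zero between components. By (\ref{eq:dec}), its precision matrix is $I+\sum_eK_e$.

If $S\in\mathbb{P}^+$ has unit diagonal and $J\subseteq V$, let $S^J\in\mathbb{P}^+$ be obtained by setting to zero all off-diagonal entries outside $J\times J$. When correlations are given on the edges of a theta $\Theta$, put
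$$
\Omega^J=I+\sum_{e\in E(\Theta):\,e\subseteq J}K_e.
$$

\begin{lem}\label{lem:cov}
Let $\Theta$ be a theta with $\nu$ vertices. There are edge correlations $\rho_e$ and a matrix $S=S^{V(\Theta)}\in\mathbb{P}^+$ with unit diagonal such that the following hold.
\begin{enumerate}[(a)]
\item If $J$ is connected in $\Theta$ and contained in one of $A,B,M_1,M_2,M_3$, then $(S^J)^{-1}=\Omega^J\in\mathbb{P}_G$, and the eigenvalues of this matrix lie in $[1/\nu,45\nu]$.
\item The smallest eigenvalue of $\Omega^{V(\Theta)}$ is at most $-1/(2\nu)$.
\end{enumerate}
\end{lem}

\noindent{\it Proof:} Define an injective map $\phi:V(\Theta)\to(\mathbb{R}^2)^3\times\mathbb{R}$ as follows. The last coordinate is $0$ on $A$ and $1$ on $B$. The $j$th vertex of $A_i$, counted from $a$, has $i$th pair $(1,j/|A_i|)$. The $j$th vertex of $B_i$, counted from $b$, has $i$th pair $(j/|B_i|,1)$. All other pairs are zero. Put
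$$
S_{uv}=\exp\left(-\norm{\phi(u)-\phi(v)}_1/15\right),\qquad u,v\in V(\Theta),
$$
and extend $S$ by the identity. The function $\exp(-\norm{x}_1/15)$ is the Fourier transform of a product of Cauchy densities, which is everywhere positive. Hence $S\in\mathbb{P}^+$.

For an edge $e=uv$ of $\Theta$ write $\rho_e=S_{uv}=e^{-\ell_e}$. The image of each $a$--$b$ path has $\ell_1$ length $2+1+2$, so $\sum_e\ell_e=1$. Also $\ell_e\ge1/(15(\nu-1))$.

Every coordinate of $\phi$ is monotone along every path of $\Theta$ contained in one of the five sets. Distances therefore add along such a path, and $S^J$ is the covariance matrix of the Markov tree on $J$. This proves the identity in (a). We have $\norm{S^J}_2\le\nu$. The largest eigenvalue of $K_e$ is $\rho_e/(1-\rho_e)\le1/\ell_e$, and degrees in $\Theta$ are at most three, so $\norm{\Omega^J}_2\le1+45(\nu-1)$.

For (b), let ${\bf 1}$ be the indicator vector of $V(\Theta)$. Then
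$$
{\bf 1}^TK_e{\bf 1}=-\frac{2\rho_e}{1+\rho_e}=-1+\tanh(\ell_e/2).
$$
As $\Theta$ has $\nu+1$ edges, ${\bf 1}^T\Omega^{V(\Theta)}{\bf 1}\le\nu-(\nu+1)+\frac12=-\frac12$. \hfill$\Box$

\medskip
Now suppose that $\Theta$ is hidden and $\nu\le1/(45\delta)$, and take $S$ from Lemma \ref{lem:cov}. We claim that
\begin{equation}\label{eq:ie}
\Phi(S)=\Phi(S^A)+\Phi(S^B)+\sum_{i=1}^3\left\{\Phi(S^{M_i})-\Phi(S^{A_i})-\Phi(S^{B_i})\right\}+2\Phi(I).
\end{equation}
It suffices to check this for one term $F_W$. Its value at $S^J$ has the form $g(J\cap W)$. Since $\Theta$ is hidden, $W_0=W\cap V(\Theta)$ lies in one of the five sets. If $W_0\subseteq A$, the first two terms on the right give $g(W_0)+g(\emptyset)$ and each brace gives $-g(\emptyset)$, so the total is $g(W_0)$. The case of $B$ is symmetric. If $W_0\subseteq M_i$, the first two terms and the $i$th brace add up to $g(W_0)$, and the other two braces cancel the last term. This proves (\ref{eq:ie}).

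Replace each $\Phi(S^J)$ on the right of (\ref{eq:ie}) by $\Omega^J$, and $\Phi(I)$ by $I$. Then $I$ and every $K_e$ have total coefficient one, so the result is $\Omega^{V(\Theta)}$. The absolute coefficients in (\ref{eq:ie}) sum to $13$. By Lemma \ref{lem:cov}(a) and $\delta$-validity,
$$
\|\Phi(S)-\Omega^{V(\Theta)}\|_2\le13\delta<\frac1{2\nu}.
$$
By Lemma \ref{lem:cov}(b), $\Phi(S)$ has a negative eigenvalue, a contradiction. \hfill$\Box$

\section*{Section B: Separators and random trees}

The lemmas in this section are variants of standard facts \citep{LR,FHL,Reed}. We prove the versions that we need. Let $\Gamma$ be a graph with at most $p$ vertices, and put $\lambda=2\log(3p)$.

Let $(U_h)_{h\in Y}$ be a finite family of vertex sets of $\Gamma$. A {\it routing} consists of a rooted subtree $T$ of $\Gamma$ and a choice of $u_h\in U_h\cap V(T)$ for some of the indices $h$, which are said to be routed. The {\it load} $n(x)$ is the number of routed $h$ for which the path in $T$ from $u_h$ to the root contains $x$.

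\begin{lem}\label{lem:route}
Let $k>0$ and $0<\theta<1$. Suppose that whenever fewer than $k$ vertices are deleted from $\Gamma$, some component meets more than $\theta|Y|$ of the sets $U_h$. Then there is a random routing that always routes more than $\theta|Y|$ indices and has $\mathbb{E}\,n(x)\le\lambda|Y|/k$ for every $x$.
\end{lem}

\noindent{\it Proof:} By the minimax theorem, it suffices to find, for each probability vector $\ell$ on the vertices, a routing of more than $\theta|Y|$ indices with $\sum_x\ell(x)n(x)\le\lambda|Y|/k$. Measure the length of a path by the total $\ell$-weight of its vertices, including both ends. If some ball of radius $\lambda/k$ meets more than $\theta|Y|$ of the sets, a shortest path tree of that ball gives such a routing. By the hypothesis, it is then enough to delete fewer than $k$ vertices so that every component lies in a ball of this radius.

Choose a vertex $r$ of the current graph, let $\rho(v)$ be the distance from $r$ to $v$ in that graph, and set
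$$
I_t=\{v:\rho(v)\le t\},\qquad Z_t=\{v:\rho(v)-\ell(v)\le t<\rho(v)\},\qquad w(t)=\frac1p+\int_0^t|Z_s|\,ds.
$$
For $t\ge0$ we have $r\in I_t\cup Z_t$, the set $Z_t$ separates $I_t$ from the rest of the current graph, and $w(t)\le1/p+\ell(I_t\cup Z_t)\le2$. If $|Z_t|\ge kw(t)/2$ for all $t\le\lambda/k$, then $w(\lambda/k)\ge e^{\lambda/2}/p=3$, which is impossible. So some $t\le\lambda/k$ has
$$
|Z_t|<\frac k2\left(\frac1p+\ell(I_t\cup Z_t)\right).
$$
Delete $Z_t$, set $I_t$ aside, and repeat on the remaining graph. There are at most $p$ rounds and the sets $I_t\cup Z_t$ are disjoint, so fewer than $k$ vertices are deleted in all. \hfill$\Box$

\medskip
A {\it separation} of $\Gamma$ is a pair $(P,Q)$ with $P\cup Q=V(\Gamma)$ and no edge between $P\setminus Q$ and $Q\setminus P$. A set $Z$ is {\it well linked} in $\Gamma$ if every separation satisfies
$$
|P\cap Q|\ge\min(|Z\cap P|,|Z\cap Q|).
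$$
This property passes to subsets of $Z$ and to supergraphs of $\Gamma$.

Let $X\subseteq V(\Gamma)$ and let $\mu$ be a measure on $V(\Gamma)$. Call $Z\subseteq V(\Gamma)$ an {\it $(X,\mu)$-separator} if $\mu(N[U]\setminus Z)\le\mu(V(\Gamma))/2$ for every component $U$ of $\Gamma[X]-Z$, with neighborhoods taken in $\Gamma$. For $X=V(\Gamma)$ this says that every component of $\Gamma-Z$ has at most half of the mass.

\begin{lem}\label{lem:wl}
\begin{enumerate}[(a)]
\item An $(X,\mu)$-separator of minimum cardinality is well linked in $\Gamma$.
\item Let $Z\ne\emptyset$ be well linked in $\Gamma$. Deleting fewer than $|Z|/8$ vertices leaves a component with more than $3|Z|/4$ vertices of $Z$. Consequently the singletons of $Z$ have a random routing that routes more than $3|Z|/4$ of them and has $\mathbb{E}\,n(x)\le8\lambda$ for every $x$.
\end{enumerate}
\end{lem}

\noindent{\it Proof:} (a) Let $Z$ be minimum and let $(P,Q)$ be a separation, labeled so that $P\setminus Q$ has at most half of the mass. Put $Z'=(Z\setminus P)\cup(P\cap Q)$, and let $U$ be a component of $\Gamma[X]-Z'$. The set $N[U]\setminus Z'$ lies either in $P\setminus Q$ or in $Q\setminus P$. In the second case, since $Z$ and $Z'$ agree on $Q\setminus P$, it is contained in $N[U_0]\setminus Z$ for a component $U_0$ of $\Gamma[X]-Z$. In both cases it has at most half of the mass. Thus $Z'$ is a separator, and $|Z'|\ge|Z|$ gives $|P\cap Q|\ge|Z\cap P|$.

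(b) Suppose that $|Z_0|<|Z|/8$ and that no component of $\Gamma-Z_0$ is as stated. Then some union $U$ of components has $|Z|/8\le|U\cap Z|\le3|Z|/4$: take a single component if one is large enough, and otherwise add components one at a time. The separation $(U\cup Z_0,V(\Gamma)\setminus U)$ contradicts well linkedness. The last assertion follows from Lemma \ref{lem:route}. \hfill$\Box$

\medskip
We build covers by {\it nested dissection}. The pieces at level one are the components of $G$. In each piece $X$ we choose a non-empty set $Z_X\subseteq X$, and the children of $X$ are the components of $G[X]-Z_X$. Thus $\partial X$ is covered by the sets $Z_{X'}$ of the ancestors $X'$ of $X$.

Eliminate the vertices so that each $Z_X$ comes after the rest of $X$. Every edge of the filled graph joins the ends of a path of $G$ whose interior vertices precede both ends. Hence the later neighbors of a vertex in $Z_X$ lie in $Z_X\cup\partial X$, and
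\begin{equation}\label{eq:nd}
f(G)\le\sum_X|Z_X|\,(|Z_X|+|\partial X|),\qquad\tw(G)+1\le\max_X\,(|Z_X|+|\partial X|).
\end{equation}

\section*{Section C: Proof of Theorem \ref{thm:main}}

The upper bound in (a) is attained by (\ref{eq:dec}). Both lower bounds rest on the following lemma.

\begin{lem}\label{lem:two}
Let $T$ and $T'$ be rooted subtrees of $G$. For each $h$ in a finite set $\mathcal I$, let $u_h\in V(T)$ and $v_h\in V(T')$ be equal or adjacent in $G$. Let $P_h$ and $Q_h$ be their paths to the roots, and let $n$ and $n'$ be the loads. Then either
$$
\sum_{(x,y):\,x\sim y}n(x)n'(y)\ge|\mathcal I|^2/4,
$$
or there is a hidden theta whose vertices lie on the paths $P_h,Q_h$ of three indices.
\end{lem}

\noindent{\it Proof:} The sum is at least the number of ordered pairs $(h,h')$ with $P_h\sim Q_{h'}$, and every pair $(h,h)$ qualifies. Say that distinct $h,h'$ conflict if $P_h\sim Q_{h'}$ or $P_{h'}\sim Q_h$. If every three indices contain a conflict, Mantel's theorem shows that at most $|\mathcal I|^2/4$ pairs are free of conflict. There are then at least $|\mathcal I|^2/4-|\mathcal I|/2$ conflicts, and the inequality follows.

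Otherwise let $1,2,3$ be indices with no conflict. Put $P=P_1\cup P_2\cup P_3$, and let $P_i^\circ$ be the part of $P_i$ lying on neither of the other two paths. Define $Q$ and $Q_i^\circ$ in the same way. Then
\begin{equation}\label{eq:private}
x\in P,\ y\in Q,\ x\sim y\quad\Longrightarrow\quad x\in P_i^\circ\mbox{ and }y\in Q_i^\circ\mbox{ for the same }i.
\end{equation}
In particular $u_i\in P_i^\circ$ and $v_i\in Q_i^\circ$. Let $a$ be the vertex farthest from the root of $T$ that lies on at least two of the $P_i$. The paths $L_i$ in $T$ from $a$ to $u_i$ lie in $P$, meet only at $a$, and satisfy $P_i^\circ\subseteq L_i\setminus\{a\}$. Define $b$ and $L_i'$ similarly in $T'$.

Follow $L_i$ from $a$ to the first vertex $u_i'$ that lies in $Q$ or has a $G$-neighbor in $Q$. Such a vertex exists because $u_i$ qualifies. By (\ref{eq:private}), $u_i'\in P_i^\circ$, so $u_i'\ne a$. Moreover $u_i'\notin Q$, since otherwise its predecessor would qualify. Hence $u_i'$ has a $G$-neighbor $v_i'\in Q_i^\circ$.

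Let $A_i$ be the part of $L_i\setminus\{a\}$ up to $u_i'$, and let $B_i$ be the part of $L_i'\setminus\{b\}$ up to $v_i'$. The resulting set $A$ avoids $Q\supseteq B$, so the edges $u_i'v_i'$ complete a theta. It is hidden by (\ref{eq:private}). \hfill$\Box$

\medskip\noindent
{\it Proof of part (b).} Take a breadth first spanning tree of $G$ and route every vertex to its root. The total load is at most $p(\Delta+1)$. After a uniformly random automorphism is applied, each vertex has expected load at most $\Delta+1$. Apply Lemma \ref{lem:two} to two independent copies, with $\mathcal I=V$ and $u_h=v_h=h$. The theta in that lemma would have at most $6\Delta+2\le8\Delta=1/(45\delta)$ vertices, so Lemma \ref{lem:theta} excludes it. Taking expectations gives
$$
p^2/4\le(\Delta+1)^2\vol(V)\le2(\Delta+1)^2\size(\W).\eqno\Box
$$

For part (a) we have $\delta=1/(45p)$, so Lemma \ref{lem:theta} shows that there is no hidden theta at all. The next lemma is the estimate that makes the bound independent of the degrees.

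\begin{lem}\label{lem:key}
Assume that there is no hidden theta, and let $X\subseteq V$.
\begin{enumerate}[(a)]
\item Let $Y\ne\emptyset$ be a union of at most $L$ sets, each well linked in $G$, and let $U_h\subseteq X\cap N[h]$ for $h\in Y$. Let $k>0$, and suppose that deleting fewer than $k$ vertices from $G[X]$ always leaves a component meeting more than half of the $U_h$. Then
$$
k|Y|\le512L\lambda^2\vol(X).
$$
\item Every set $Z$ that is well linked in $G[X]$ has $|Z|\le64\lambda\sqrt{\vol(X)}$.
\end{enumerate}
\end{lem}

\noindent{\it Proof:} (a) Partition $Y$ into at most $L$ non-empty well linked sets $Y_j$. Lemma \ref{lem:route} gives a random routing of the $U_h$ in $G[X]$ that routes more than half of them and has $\mathbb{E}\,n(x)\le\lambda|Y|/k$. Write $n=\sum_jn_j$, where $n_j$ is the load due to $Y_j$. Independently, take for each $j$ the routing of $Y_j$ in $G$ from Lemma \ref{lem:wl}(b), and call its load $n_j'$.

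Let $\mathcal I_j$ consist of the elements of $Y_j$ that are routed in both routings. Then $\sum_j|\mathcal I_j|\ge|Y|/4$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:two},
$$
\frac{|Y|^2}{64L}\le\sum_j\frac{|\mathcal I_j|^2}4\le\sum_{x\in X}\sum_{y:\,y\sim x}\sum_jn_j(x)n_j'(y).
$$
By independence, the expectation of the right side is at most $\vol(X)\cdot8\lambda\cdot\lambda|Y|/k$.

(b) By Lemma \ref{lem:wl}(b), part (a) applies with $Y=Z$, $L=1$, $U_h=\{h\}$ and $k=|Z|/8$. \hfill$\Box$

\medskip\noindent
{\it Proof of part (a).} Put $L=\lceil3+22\log p\rceil$ and $\tau(X)=64\lambda\sqrt{L\vol(X)}$. We specify the first $L$ levels of a nested dissection, and then show that there are no others. Every chosen set $Z_X$ will be well linked in $G$. On these levels, $\partial X$ is therefore a union of at most $L$ well linked sets.

\smallskip\noindent
{\it Type I: $|\partial X|\le\tau(X)$.} Let $Z_X$ be a minimum $(X,\vol)$-separator in the graph $G[X]$. It is non-empty because $X$ is connected. It is well linked in $G[X]$ by Lemma \ref{lem:wl}(a), so $|Z_X|\le\tau(X)$ by Lemma \ref{lem:key}(b). Each child $X'$ satisfies $\vol(X')\le\vol(X)/2$ and $|\partial X'|\le2\tau(X)$.

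\smallskip\noindent
{\it Type II: $|\partial X|>\tau(X)$.} Let $\mu$ be counting measure on $\partial X$, and let $Z$ be a minimum $(X,\mu)$-separator in $G$. This set is non-empty and well linked in $G$, and it may contain vertices of $\partial X$. No smaller subset of $X$ is a separator. Hence Lemma \ref{lem:key}(a) applies with $Y=\partial X$, $U_h=X\cap N[h]$ and $k=|Z|$, and gives
$$
|Z|\,|\partial X|\le\tau(X)^2/8,\qquad\mbox{so that}\qquad|Z|\le|\partial X|/8.
$$
Put $Z_X=Z\cap X$. It is non-empty, since otherwise the component $X$ would have $\mu(N[X]\setminus Z)\ge7|\partial X|/8$. Each child $X'$ satisfies
$$
|\partial X'|\le|\partial X|/2+|Z|\le5|\partial X|/8.
$$

For both types we obtain
\begin{equation}\label{eq:cost}
|Z_X|\,(|Z_X|+|\partial X|)\le2\tau(X)^2.
\end{equation}

To bound the depth, consider $\gamma(X)=\max\{|\partial X|,\tau(X)\}\vol(X)^2$. From a Type I piece to a child, $\gamma$ is at least halved. From a Type II piece to a Type II child, it is multiplied by at most $5/8$. From a Type II piece to a Type I child, it does not increase. Any two consecutive steps therefore multiply it by at most $5/8$.

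At level one $\partial X=\emptyset$ and $\vol(X)\le p^2$, so $\gamma\le64\lambda\sqrt L\,p^5$. Every piece has $\gamma\ge64\lambda\sqrt L$. A piece at level $L+1$ would give $(8/5)^{\lfloor L/2\rfloor}\le p^5$. This is false, because $\lfloor L/2\rfloor\ge11\log p$ and $11\log(8/5)>5$.

The pieces on a level are disjoint. Combining (\ref{eq:nd}) and (\ref{eq:cost}), we conclude that
$$
f(G)\le2\cdot64^2\lambda^2L^2\vol(V)\le C\size(\W)\log^4p.\eqno\Box
$$

\section*{Section D: Proof of Theorem \ref{thm:order}}

\begin{lem}\label{lem:q}
If $\W$ supports a valid rational formula of order $q$, then for every $X\subseteq V$, every set $Z$ that is well linked in $G[X]$ satisfies $|Z|^2\le Cq\lambda^2\vol(X)$.
\end{lem}

\noindent{\it Proof:} Suppose that the inequality fails for a sufficiently large $C$. We first find a theta so long that no $q+1$ marginals can cover one of its cycles. The random construction is that of \citet{KL}, except that paths are taken in $G$ while contact is measured by $\sim$.

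Put $m=q+3$, and let $\Theta_0$ be an abstract graph made of three internally disjoint paths of $m$ edges between two vertices. For each edge $e$ of $\Theta_0$, take an independent routing of $Z$ in $G[X]$ from Lemma \ref{lem:wl}(b), with tree $T_e$ and load $n_e$. For each vertex $s$ of $\Theta_0$, use fresh randomness to choose $z_s$ uniformly among the elements routed for all the edges at $s$. There are more than $|Z|/4$ of these. For $e=st$, let $R_e$ be the path in $T_e$ from $z_s$ to $z_t$.

Given the routings, $x\in R_e$ with probability at most $8n_e(x)/|Z|$, and the paths of vertex disjoint edges are independent. For vertex disjoint $e$ and $e'$ it follows that
$$
\Pr(R_e\sim R_{e'})\le\epsilon:=\vol(X)\,(64\lambda/|Z|)^2.
$$
Each of these events depends on a bounded number of the independent choices, and each choice affects $O(m)$ events. The Lov\'asz local lemma states that events of probability at most $\epsilon$, each sharing choices with at most $D$ others, can be avoided simultaneously if $\exp(1)\,\epsilon(D+1)\le1$. Here $D=O(q)$, so we may fix paths with $R_e\not\sim R_{e'}$ for all vertex disjoint $e,e'$.

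Write $R_{ij}$ for the path of the $j$th edge of the $i$th branch. The sets $U=\bigcup_iR_{i1}$ and $U'=\bigcup_iR_{im}$ are connected, and $U\not\sim U'$. Concatenate $R_{i2},\dots,R_{i,m-1}$, labeling each position of this walk by its index $j$. Erase loops, and pass to a subpath $\Pi_i$ from $U$ to $U'$ whose interior avoids both sets. The labels of its interior vertices are non-decreasing. Since neighbors in $G$ are related by $\sim$, they start at $2$, end at $m-1$, and skip no value. The interior therefore splits into non-empty consecutive subpaths $V_{ij}\subseteq R_{ij}$, $2\le j\le m-1$.

The three paths $\Pi_i$ are disjoint. Join their first vertices by a minimal tree $V_a$ in $G[U]$, and their last vertices by a minimal tree $V_b$ in $G[U']$. The result is a theta $\Theta$, which we split by taking $A=V_a\cup V_{12}\cup V_{22}\cup V_{32}$. Call $V_a$, $V_b$ and the $V_{ij}$ its {\it cells}. They have three properties.
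\begin{enumerate}[(i)]
\item Distinct cells related by $\sim$ are consecutive along $\Theta$. In particular, a marginal meets at most two cells.
\item The union of two consecutive cells is connected in $\Theta$ and lies in one of $A,B,M_1,M_2,M_3$.
\item Every cycle of $\Theta$ meets $2m-2=2q+4$ cells.
\end{enumerate}

Take $S$ from Lemma \ref{lem:cov}, and write the formula as $\Phi=\Psi/\psi$. For a union $J$ of cells, set
$$
g(J)=\Psi(S^J)-\psi(S^J)\,\Omega^J.
$$
By (i), $g$ is a sum of terms each of which depends on the presence in $J$ of at most $2q+2$ cells. It is therefore a multilinear polynomial of degree at most $2q+2$ in the indicators of the cells.

Suppose that $J$ consists of at most $2q+2$ cells. By (iii) it induces a forest in $\Theta$, so $\Omega^J\in\mathbb{P}_G$. By (i), (ii) and Lemma \ref{lem:cov}(a), the matrices $(\Omega^J)^{-1}$ and $S^J$ agree on all entries that are read. Validity gives $g(J)=0$.

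A multilinear polynomial of degree at most $2q+2$ that vanishes on all sets of at most $2q+2$ cells is identically zero, by induction on the degree of its monomials. Taking $J=V(\Theta)$ and dividing by $\psi(S)\ne0$, we get $\Phi(S)=\Omega^{V(\Theta)}$. By Lemma \ref{lem:cov}(b), this contradicts validity. \hfill$\Box$

\medskip
Put $\kappa=Cq\lambda^2$, with $C$ as in Lemma \ref{lem:q}. Let $k\ge1$ be the largest size of a well linked set in $G$, so that $k^2\le\kappa\vol(V)$. Given a piece $X$ with $|\partial X|\le2k+2$, take a minimum $(X,\mu)$-separator $Z$ in $G$ for counting measure on $\partial X$. By Lemma \ref{lem:wl}(a), $|Z|\le k$. Let $Z_X$ consist of $Z\cap X$ and one arbitrary vertex of $X$. Each child has a boundary of size at most $(k+1)+k+1$, so the construction continues. Now (\ref{eq:nd}) gives $\tw(G)+1\le3k+3\le6k$, which proves the treewidth bound.

For the bound in terms of $f(G)$ we follow the summation of \citet{AKR}. In every piece let $Z_X$ be a minimum $(X,\vol)$-separator in $G[X]$. There are $O(\log p)$ levels, and $|Z_X|^2\le\kappa\vol(X)$. Fix a piece $X'$ and a deeper level. For each descendant $X$ of $X'$ on that level, let $\beta_X=|\partial X\cap Z_{X'}|$. These descendants are disjoint, so $\sum_X\beta_X\le d|Z_{X'}|$ and $\sum_X\beta_X^2\le d|Z_{X'}|^2$. Hence
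$$
\sum_X|Z_X|\beta_X\le\sqrt{\kappa\vol(X')}\,\sqrt d\,|Z_{X'}|\le\sqrt d\,\kappa\vol(X').
$$
Summing over $X'$ and over the deeper level, and adding the terms $|Z_X|^2$, we obtain from (\ref{eq:nd}) that $f(G)\le C\sqrt d\,\kappa\vol(V)\log^2p$. \hfill$\Box$

\section*{Section E: Proof of the lower bound in Example 1}

Fix a valid marginal formula and a $5k\times5k$ box in the grid. Divide the rows and the columns of the box into five bands of width $k$. Independently and uniformly, choose one row from each of row bands $1,3,5$ and one column from each of column bands $1,5$. The three row segments between the chosen columns, together with the two column segments between the outer chosen rows, form a theta. Let $A$ be its part in the first two column bands, and let $B$ be the rest.

By Lemma \ref{lem:theta} this theta is never hidden. So there are $x\in A$ and $y\in B$ with $x\sim y$ such that one of them lies on a chosen column, or they lie on different chosen rows. In each case $k<\norm{x-y}_\infty\le5k$, and $x$ and $y$ lie on two different random lines. A given vertex can lie on at most two of the five lines, so a given pair has this property with probability at most $4/k^2$. The box therefore contains at least $k^2/4$ read pairs at distance in $(k,5k]$.

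For $5k\le\sqrt p$, the grid contains at least $p/(100k^2)$ disjoint boxes. Each such $k$ thus contributes at least $p/400$ read pairs. The distance ranges for $k=1,5,25,\dots$ are disjoint, so $\size(\W)\ge c\,p\log p$. \hfill$\Box$

\end{document}
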